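# Efficient inference about the tail weight of multivariate Student $t$ innovations under arbitrary stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the tail weight $\nu$ of multivariate Student $t$ innovations can be recovered when the scatter matrix follows an unspecified, possibly unbounded, predictable process. The volatility is restricted only by a moment envelope and a law of large numbers. For every log-convex envelope growing faster than all powers, we obtain the exact local asymptotic minimax bound, constant included. It is given by an Abel transform of the envelope, and the resulting rate is always $n^{-1/2+o(1)}$. Envelopes of gamma and log-normal type are covered. We construct tests and estimators whose efficiency is arbitrarily close to one and which never estimate the volatility. When only a moment of order $p>\nu$ is available, the optimal rate is $n^{-(p-\nu)/(2p-\nu)}$.

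## 1. Introduction

A $k$-variate Student $t$ vector with location $\mu$, scatter $\Sigma$ and tail weight $\nu>0$ can be written as $\mu+\Lambda^{1/2}\varepsilon$, where $\Lambda=\nu\Sigma$ and $\varepsilon$ has density proportional to $(1+\|x\|^2)^{-(\nu+k)/2}$. For i.i.d. data, Ley and Neven (2013) constructed Le Cam optimal procedures for $\nu$ under unspecified $\mu$ and $\Sigma$. See Ng et al. (2026) for recent work on the regression version.

The motivating data are asset returns, whose scatter is not constant. A more faithful model is
$$X_t=\mu+\Lambda_t^{1/2}\varepsilon_t,\qquad t=1,\dots,n. \tag{1}$$
Here $(\mathcal F_t)$ is a filtration, the positive definite matrix $\Lambda_t$ is $\mathcal F_{t-1}$-measurable, and $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Only the $X_t$ are observed, so both latent volatility and feedback from past returns are allowed.

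In practice one models $\Lambda_t$ parametrically (Bollerslev, 1987), or filters the returns and treats them as i.i.d., as in the application of Ley and Neven. Any volatility missed in this step is then attributed to $\nu$. We ask how much the data say about $\nu$ when the volatility is not modelled at all.

Two lines of work bear on this question. First, $\nu$ is the tail index of $X_t$ when the volatility has lighter tails (Breiman, 1965), so extreme value methods apply (Kulik and Soulier, 2011; Einmahl et al., 2016). Their optimality theory concerns second-order Pareto classes (Hall and Welsh, 1984; Drees, 2001; Carpentier and Kim, 2015). Even for i.i.d. Student data, Hill's estimator only reaches the rate $n^{-2/(\nu+4)}$.

Second, (1) contains a semiparametric mixture model. Such models can have zero efficient information (Ishwaran, 1999), in which case classical efficiency theory gives neither a rate nor a constant. Higher-order orthogonal scores (Bonhomme et al., 2024) require consistent estimators of the incidental parameters, which do not exist here. We know of no earlier exact efficiency bound for (1).

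### 1.1 An efficiency bound via potential theory

Suppose that $\exp W(\|\Lambda_t\|^{1/2})$ has bounded mean. We show that the optimal asymptotic variance for $\nu$ is
$$v_n^2=\frac{T_n^{\nu}}{n\,\tau\,\kappa_\nu},\qquad \kappa_\nu=\frac{2^{\nu-1}\,\Gamma(\frac\nu2)\,\Gamma(\frac{\nu+k}2)}{\nu\,\Gamma(\frac k2)}. \tag{2}$$
Here $\tau$ is the average $\nu$th moment of the volatility, and $T_n$ is the largest solution of
$$T=\frac2\pi\int_0^\infty\Big(\tfrac12\log(nT^\nu)-\widetilde W(x)\Big)_+dx,\qquad \widetilde W(x)=\int_0^x\frac{x\,W'(\sigma)}{\sqrt{x^2-\sigma^2}}\,d\sigma . \tag{3}$$
The dynamics of the volatility do not enter the bound.

The mechanism is as follows. As a function of $s=1/\|X-\mu\|$, the score for $\nu$ behaves like $\log s$ near zero. Changes in the volatility can imitate its frequencies below $T_n$, and no others. The high-frequency remainder is the efficient score.

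Several ideas are borrowed. Lower bounds by duality go back to Donoho and Liu (1991), and were combined with complex analysis by Polyanskiy et al. (2017). The potential in Lemma 1 adapts the formula of Buyarov and Rakhmanov (1999), and its discretization is a standard device (Saff and Totik, 1997). Exact constants with negligible bias are familiar from the estimation of analytic functions (Golubev et al., 1996).

### 1.2 Outline of the paper

Section 2 establishes local asymptotic normality along a least favourable submodel. Section 3 constructs the optimal tests. Section 4 evaluates the bound in examples. Section 5 treats point estimation and volatilities with finitely many moments. The remaining proofs are in the Appendix.

## 2. Local asymptotic normality (LAN)

### 2.1 Notation and definitions

The dimension $k\ge1$ is fixed, and $C$ denotes constants that do not depend on $n$. Put $a=k/2$, $b=\nu/2$, $\gamma=a+b$ and
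$$c_\nu=\frac{2\Gamma(\gamma)}{\Gamma(a)\Gamma(b)},\qquad d_\nu=\frac{2^b\Gamma(\gamma)}{\Gamma(a)},\qquad\text{so that}\quad \kappa_\nu=\frac{d_\nu^2}{\nu c_\nu}.$$

Let $\sigma_t=\|\Lambda_t^{1/2}\varepsilon_t\|/\|\varepsilon_t\|$. It is at most $\|\Lambda_t\|^{1/2}$, where $\|\Lambda_t\|$ is the operator norm. The length and direction of $\varepsilon_t$ are independent. Hence, given $\mathcal F_{t-1}$ and $\sigma_t=\sigma$, the variables $R_t=\|X_t-\mu\|$ and $T/R_t$ have densities
$$f_{\nu,\sigma}(r)=\frac{c_\nu\sigma^\nu r^{k-1}}{(\sigma^2+r^2)^\gamma},\qquad p_{\nu,y}(s)=\frac{c_\nu y^ks^{\nu-1}}{(y^2+s^2)^\gamma},\qquad y=T/\sigma .$$

An *envelope* is a nondecreasing, left-continuous function $W:(0,\infty)\to[0,\infty]$ that is convex in $\log\sigma$, with $W(0+)=0$ and $W(\sigma)/\log\sigma\to\infty$ as $\sigma\to\infty$. We fix one, and write $w=e^W$ and $A_\infty=\sup\{\sigma:W(\sigma)<\infty\}$. Everything in (1) may depend on $n$, subject to the following.

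**Assumption A.** The tail weight $\nu_n$ converges to some $\nu>0$, and

1. $n^{-1}\sum_t E\,w(\|\Lambda_t\|^{1/2})$ is bounded;
2. $\tau_n:=n^{-1}\sum_tE[\sigma_t^{\nu_n}\mid\mathcal F_{t-1}]$ converges in probability to a constant $\tau>0$.

For a stationary ergodic scatter process, the second condition follows from the first.

Define $\widetilde W(x)$ by (3) for $x<A_\infty$, and as $\infty$ otherwise. For $x<A_\infty$,
$$\widetilde W(x)-W(x)=\int_0^1 xt\,W'(xt)\Big(\frac1{\sqrt{1-t^2}}-1\Big)\frac{dt}t .$$
This is nonnegative and nondecreasing, because $\sigma W'(\sigma)$ is. Set
$$A(l)=\sup\{x:\widetilde W(x)\le l\},\qquad T(L)=\frac2\pi\int_0^LA(l)\,dl=\frac2\pi\int_0^\infty(L-\widetilde W(x))_+\,dx .$$
Let $L_n=L_n(\nu)$ be the largest solution of $e^L=\sqrt n\,T(L)^b$. Then $T_n=T_n(\nu)=T(L_n)$ is the number in (3).

For $\operatorname{Re}z\ge0$, let $u(z)=\frac2\pi\operatorname{Re}\arcsin z$ and $g(z,t)=\log\left|\frac{t+z}{t-z}\right|$. The same potential governs the lower and the upper bound.

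**Lemma 1.** *Let $T=T(L)$, $Y=T/A(L)$ and $U(z)=\int_0^Lu(A(l)z/T)\,dl$.*

1. *$U$ is bounded and continuous on $\operatorname{Re}z\ge0$, harmonic off $[Y,\infty)$, and zero on the imaginary axis. Moreover $U(z)=\int g(z,t)\lambda(dt)$ for an infinite positive measure $\lambda$ on $[Y,\infty)$ with $\int 2t^{-1}\lambda(dt)=1$.*
2. *On $(0,\infty)$, $U$ is nondecreasing, $U(y)\le\pi y/2$, and $U(y)\ge y$ for $y\le Y$. Furthermore $U(y)\ge L-W(T/y)$, with equality for $y\ge Y$.*
3. *$Y\to\infty$ as $L\to\infty$. Locally uniformly in $\nu$, we have $L_n\sim\frac12\log n$, $T_n\to\infty$ and $T_n=n^{o(1)}$. Also $T_n(\nu')/T_n(\nu)\to1$ whenever $(\nu'-\nu)\log n\to0$.*

We also need the Hankel transform
$$\mathcal Hq(\xi)=\int_0^\infty q(s)\,(s\xi)^{1-b}J_{b-1}(s\xi)\,s^{\nu-1}ds .$$
It is a unitary involution of $L^2(s^{\nu-1}ds)$, whose norm we write $\|\cdot\|_\nu$. It maps $e^{-ts^2}$ to $(2t)^{-b}e^{-\xi^2/4t}$. The Bessel function formulas used below are in Watson (1944).

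**Lemma 2.**

1. *Let $\|q\|_\nu<\infty$ and $G(y)=\int q(s)p_{\nu,y}(s)\,ds$. If $G(y)=O(y^Ce^{-y})$ as $y\to\infty$, then*
$$\Big|\int_0^\infty G(y)y^{\nu-1}dy\Big|\le d_\nu\nu^{-1/2}\|q\|_\nu .$$
2. *If $\chi\in C_c^\infty(0,\infty)$, then $-c_\nu\int\mathcal H\chi(s)\log(s)\,s^{\nu-1}ds=d_\nu\int\chi(\xi)\xi^{-1}d\xi$.*

### 2.2 LAN along a least favourable submodel

Fix $\mu$, $\nu$ and $\tau>0$ with $\sigma_0:=\tau^{1/\nu}<A_\infty$. Write $f=f_{\nu,\sigma_0}$ and $\dot\ell=\partial_\nu\log f_{\nu,\sigma_0}$, where $\sigma_0$ is held fixed. Let $\|\cdot\|_f$ be the norm of $L^2(f)$. We have
$$f_{\nu,\sigma}/f\le C(\sigma^\nu+\sigma^{-k}),\qquad\text{hence}\quad\|f_{\nu,\sigma}/f\|_f\le C(\sigma^b+\sigma^{-a}). \tag{4}$$
Put $w_n(\sigma)=w(\sigma)+T_n^b(\sigma^b+\sigma^{-a})$. The next lemma says how much of the score can be cancelled by perturbing the volatility.

**Lemma 3.** *There are finitely supported signed measures $H_n$ of total mass zero and positive numbers $\theta_n\to0$ such that*
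$$v_n\int w_n\,d|H_n|\le\theta_n,\qquad\limsup_n\; nv_n^2\,\Big\|\dot\ell+\int\frac{f_{\nu,\sigma}}f\,dH_n(\sigma)\Big\|_f^2\le1 .$$

Let $N_n=\theta_n^{-1/2}v_n|H_n|$. For fixed $h$ and large $n$,
$$G_{n,h}=\big(1-N_n(0,\infty)\big)\delta_{\sigma_0}+N_n+hv_nH_n$$
is a probability measure, and $\int w_n\,d|G_{n,h}-\delta_{\sigma_0}|\le C\theta_n^{1/2}$. Let $P_{n,h}$ be the law of the data under tail weight $\nu+hv_n$ and $\Lambda_t=\sigma_t^2I_k$, where the $\sigma_t$ are i.i.d. $G_{n,h}$ and independent of the innovations. These models satisfy Assumption A with the given $\tau$. They are vanishing perturbations of the constant-scatter model.

**Theorem 1.** *Under $P_{n,0}$, for every $h\in\mathbb R$,*
$$\log\frac{dP_{n,h}}{dP_{n,0}}=h\Delta_n-\frac{h^2}2+o_P(1),\qquad\Delta_n\xrightarrow{\mathcal L}Z\sim\mathcal N(0,1).$$
*Consequently:*

1. *For all estimators $\check\nu_n$ and every continuous nondecreasing loss $\rho\ge0$,*
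$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|h|\le c}E_{n,h}\,\rho\big(|\check\nu_n-\nu-hv_n|/v_n\big)\ge E\rho(|Z|).$$
2. *A test of asymptotic level $\alpha$ under $P_{n,0}$ has asymptotic power at most $P(Z+|h|>z_\alpha)$ under $P_{n,h}$. The smaller of its powers under $P_{n,h}$ and $P_{n,-h}$ is asymptotically at most $P(|Z+h|>z_{\alpha/2})$.*

*Proof.* The radii are sufficient, with density $f_{n,h}=\int f_{\nu',\sigma}\,dG_{n,h}(\sigma)$, where $\nu'=\nu+hv_n$. Write
$$f_{n,h}-f_{n,0}=hv_n\Big(f\dot\ell+\int f_{\nu,\sigma}\,dH_n\Big)+r_n,$$
$$r_n=(f_{\nu',\sigma_0}-f-hv_nf\dot\ell)+\int(f_{\nu',\sigma}-f_{\nu,\sigma})\,d(G_{n,h}-\delta_{\sigma_0}).$$
The $\chi^2$ divergence of $f_{\nu',\sigma}$ from $f_{\nu,\sigma}$ is $O(v_n^2)$ and does not depend on $\sigma$. By (4), and since $v_n=n^{-1/2+o(1)}$,
$$\|r_n/f\|_f\le Cv_n^2+Cv_nT_n^{-b}\theta_n^{1/2}=o(n^{-1/2}).$$

Put $Z_n=v_n(f\dot\ell+\int f_{\nu,\sigma}\,dH_n)/f_{n,0}$. Then $f_{n,h}/f_{n,0}=1+hZ_n+r_n/f_{n,0}$, and the last two terms are centred under $f_{n,0}$. Because $f_{n,0}\ge(1-o(1))f$, we have $nE(r_n/f_{n,0})^2\to0$. For the same reason, Lemma 3 gives $I_n:=nEZ_n^2\le1+o(1)$.

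The part of $Z_n$ involving $H_n$ is bounded by $\theta_n^{1/2}$. The other part has fourth moment $O(v_n^4)=o(1/n)$. Hence $Z_n$ satisfies Lindeberg's condition. Expanding the logarithm gives LAN with $\Delta_n=\sum_tZ_n(R_t)$ and information $I\le1$, along any subsequence on which $I_n\to I$.

Theorem 2 below, whose proof does not use the present theorem, provides statistics with limit $\mathcal N(h\sqrt{e},1)$ under $P_{n,h}$, for numbers $e$ arbitrarily close to one. The Neyman–Pearson lemma therefore forces $I=1$. Part 1 is now the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Part 2 follows from convergence to the Gaussian shift experiment (van der Vaart, 1998, Theorem 15.1). ∎

## 3. Locally and asymptotically optimal tests for tail weight

### 3.1 Estimation of the nuisance parameters

Only the location has to be estimated, and any $\hat\mu=\mu+O_P(n^{-1/4})$ will do. The coordinatewise median qualifies. Indeed, for $0<x\le1$ and any $K$, the quantity $P(X_{tj}-\mu_j\le x\mid\mathcal F_{t-1})-\frac12$ is nonnegative, and is at least $c_Kx$ when $\|\Lambda_t\|\le K$, with $c_K>0$. By Markov's inequality, half of the indices satisfy $\|\Lambda_t\|\le K$ with probability near one if $K$ is large. The martingale part of the empirical distribution function at a point is $O_P(n^{-1/2})$. By symmetry, the median is therefore root-$n$ consistent.

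### 3.2 An efficient central sequence for tail weight

Let $\tilde\nu$ be a working value of the tail weight, and put $\tilde b=\tilde\nu/2$. Take $L=L_n(\tilde\nu)$, and $T,Y,U,\lambda$ as in Lemma 1. Fix $\epsilon>0$ and a nonzero cutoff $\zeta\in C_c^\infty(e^\epsilon,\infty)$ with $0\le\zeta\le1$.

The first ingredient is the high-frequency part of the score. Let
$$\chi_{\tilde\nu}(\xi)=\xi^{-\tilde\nu}\zeta(\xi),\qquad F(z)=\frac2\pi\int\chi_{\tilde\nu}(\xi)\,(z\xi)^{\tilde b}K_{\tilde b-1}(z\xi)\,d\xi .$$

The second ingredient removes the bias due to the volatility. Let $V(z)=\epsilon^{-1}\int_0^\epsilon U(e^\vartheta z)\,d\vartheta$. Then $V=\int g(\cdot,t)\bar\lambda(dt)$, where $\bar\lambda$ has density $\lambda([t,e^\epsilon t])/(\epsilon t)$ and
$$\int2t^{-1}\bar\lambda(dt)=\eta:=(e^\epsilon-1)/\epsilon<e^\epsilon .$$
Put $t_0=e^{-\epsilon}Y$, choose $t_j$ with $\bar\lambda([t_0,t_j])=j$, and define
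$$B(z)=\prod_{j\ge0}\frac{t_j-z}{t_j+z},\qquad M(z)=P(z)B(z)e^{\eta z}.$$
Here $P$ is the Taylor polynomial of degree $\lceil\tilde\nu\rceil$ of $e^{-\eta z}/B(z)$ at zero. The score function is
$$\psi_n(s)=s^{1-\tilde\nu}\operatorname{Re}\{M(is)F(is)\},\qquad s>0.$$

**Lemma 4.** *Let $\tilde\nu\to\nu$ and $\nu_n\to\nu$ be deterministic sequences.*

1. *$\psi_n\to\mathcal H\chi_\nu$ locally uniformly on $(0,\infty)$. For every $N$ and $j\le2$, we have $|(s\partial_s)^j\psi_n(s)|\le C_N(1+s)^{-N}$ for all large $n$.*
2. *Uniformly in $y>0$,*
$$\Big|\int\psi_n(s)s^{\tilde\nu-\nu_n}p_{\nu_n,y}(s)\,ds\Big|\le o(1)\,e^{-L}w(T/y).$$

### 3.3 Optimal tests for tail weight

To test $\mathcal H_0:\nu=\nu_0$, take $\tilde\nu=\nu_0$, $\hat S_t=T/\|X_t-\hat\mu\|$ and
$$Q_n=-\sum_t\psi_n(\hat S_t)\Big/\Big(\sum_t\psi_n^2(\hat S_t)\Big)^{1/2}.$$
Terms with $X_t=\hat\mu$ are set to zero. Define
$$e_\nu(\zeta)=\nu\Big(\int\zeta(\xi)\xi^{-\nu-1}d\xi\Big)^2\Big/\int\zeta^2(\xi)\xi^{-\nu-1}d\xi .$$
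This tends to one, locally uniformly in $\nu$, as $\epsilon\downarrow0$ and $\zeta\uparrow1_{(1,\infty)}$.

**Theorem 2.** *Let Assumption A hold with $\nu_n=\nu_0+h_nv_n$ and $h_n\to h$, where $v_n$ is evaluated at $\nu_0$. Then*
$$Q_n\xrightarrow{\mathcal L}\mathcal N\big(h\,e_{\nu_0}(\zeta)^{1/2},1\big).$$

The one-sided and two-sided tests based on $Q_n$ thus have the nominal asymptotic level under every scatter process satisfying Assumption A. Their power is arbitrarily close to the bounds in Theorem 1. Those bounds are therefore the exact local maximin powers.

## 4. Examples

**Bounded volatility.** If $W=0$ on $(0,A]$ and $W=\infty$ beyond, then $A(l)=A$ and $T_n\sim A\log n/\pi$.

**Weibull-type tails.** If $W(\sigma)=c\sigma^\beta$, then $\widetilde W=m_\beta W$ with $m_\beta=\sqrt\pi\,\Gamma(1+\frac\beta2)/\Gamma(\frac{1+\beta}2)$. Hence
$$T_n\sim\frac{\beta\log n}{\pi(\beta+1)}\Big(\frac{\log n}{2c\,m_\beta}\Big)^{1/\beta}.$$
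The case $\beta=2$ covers gamma-distributed variances, as in the Heston model. It gives $T_n\sim(\log n)^{3/2}/(3\pi\sqrt c)$ and the rate $(\log n)^{3\nu/4}/\sqrt n$.

**Log-normal-type tails.** If $W(\sigma)=c(\log_+\sigma)^2$, then
$$\widetilde W(x)=2c\int_1^x\operatorname{arccosh}(t)\frac{dt}t=c(\log2x)^2+O(1).$$
Hence $T(L)\sim\frac2\pi\sqrt{cL}\,e^{\sqrt{L/c}}$, and
$$T_n\sim\frac{\sqrt{2c\log n}}\pi\exp\Big(\sqrt{\frac{\log n}{2c}}+\frac\nu{4c}\Big).$$

## 5. Efficient estimation and final comments

Let $\delta_n=(\log n)^{-2}$, $x_n=e^{\sqrt{\log n}}$ and $\hat N(x)=\#\{t:\|X_t-\hat\mu\|>x\}$. As working value $\tilde\nu$, take $\log\{\hat N(x_n)/\hat N(ex_n)\}$, rounded to the nearest positive multiple of $\delta_n/2$. Any preliminary estimator with error $o_P(\delta_n)$ could be used instead. Let $\hat\nu_n$ be the root in $[\tilde\nu-\delta_n,\tilde\nu+\delta_n]$ of
$$\Psi_n(\nu')=\sum_t\psi_n(\hat S_t)\hat S_t^{\,\tilde\nu-\nu'}.$$
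With probability tending to one this root exists and is unique. Otherwise define $\hat\nu_n$ arbitrarily.

**Theorem 3.** *Under Assumption A, with $v_n$ evaluated at $\nu_n$,*
$$(\hat\nu_n-\nu_n)/v_n\xrightarrow{\mathcal L}\mathcal N\big(0,1/e_\nu(\zeta)\big).$$

The estimator uses no knowledge of $\nu$, $\tau$, $\mu$ or the dynamics of $\Lambda_t$. Together with Theorem 1, this shows that (2) is the exact local asymptotic minimax variance, for every bounded continuous loss as in that theorem.

GARCH volatilities typically have only finitely many moments. The same construction then gives the optimal rate.

**Theorem 4.** *Let $p>\nu$, and take $w(\sigma)=\sigma^p$ in Assumption A. With $M\equiv1$ and $T=n^{1/(2p-\tilde\nu)}$,*
$$\hat\nu_n-\nu_n=O_P\big(n^{-(p-\nu)/(2p-\nu)}\big).$$
*No estimator achieves $o_P$ of this rate under all sequences satisfying that assumption.*

Some restriction on the volatility is unavoidable. By identity (5) below, $\nu$ is not identified if only a moment of order $p<\nu$ is assumed finite.

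Our results are first-order asymptotics for a given envelope and a constant location. We have not studied adaptation to an unknown $W$ or finite-sample performance. Convergence may be slow, since $Y$ grows at most logarithmically in $n$.

## Appendix A. Technical proofs

**Proof of Lemma 1.** The function $u$ is continuous with values in $[0,1]$ and harmonic off $[1,\infty)$. It equals one on $[1,\infty)$ and zero on the imaginary axis. Moreover
$$u(z)=\frac2{\pi^2}\int_1^\infty\frac{g(z,t)}{\sqrt{t^2-1}}\,dt,$$
as one sees by comparing power series for $|z|<1$ and continuing. The integral of $2/t$ against this measure is $2/\pi$. Dilating and integrating over $l$ proves part 1.

The first assertions of part 2 follow from the monotonicity of $u$, from $u(x)\le x$, and from $u(x)\ge2x/\pi$ on $[0,1]$. For $\sigma\le A_\infty$, Fubini's theorem gives
$$\int_0^\infty\{1-u(A(l)/\sigma)\}\,dl=\frac2\pi\int_0^\sigma\frac{\widetilde W(x)\,dx}{\sqrt{\sigma^2-x^2}}=W(\sigma),$$
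because $\int_r^\sigma x\{(x^2-r^2)(\sigma^2-x^2)\}^{-1/2}dx=\pi/2$. The first integral, restricted to $l\le L$, equals $L-U(T/\sigma)$. Its integrand is nonnegative, and vanishes for $l>L$ if $\sigma\le A(L)$. For $\sigma>A_\infty$ the claimed inequality is trivial.

For part 3, note that $T(L)\to\infty$ and $A=A(L)\uparrow A_\infty$. This gives $Y\to\infty$ if $A_\infty<\infty$. If $A_\infty=\infty$, then
$$\pi Y\ge L-\widetilde W(A/2)\ge\widetilde W(3A/4)-\widetilde W(A/2)\ge W(3A/4)-W(A/2)\to\infty .$$
Thus $(\log T)'(L)=2/(\pi Y)\to0$. The remaining claims follow from the equation $L_n-b\log T(L_n)=\frac12\log n$. ∎

**Proof of Lemma 2.** Writing $(y^2+s^2)^{-\gamma}$ as a gamma mixture of the functions $e^{-ts^2}$ and applying Parseval's identity gives
$$G(y)=\int\mathcal Hq(\xi)\,\phi(y\xi)\,\xi^{\nu-1}d\xi,\qquad\phi(x)=\frac{2^{2-\gamma}x^aK_a(x)}{\Gamma(a)\Gamma(b)},\qquad\int_0^\infty\phi(x)x^{\nu-1}dx=d_\nu .$$
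Since $\phi(y\xi)=Cy^k\int_\xi^\infty e^{-yx}(x^2-\xi^2)^{a-1/2}dx$, the function $y^{-k}G(y)$ is a multiple of the Laplace transform of
$$m(x)=\int_0^x\mathcal Hq(\xi)(x^2-\xi^2)^{a-1/2}\xi^{\nu-1}d\xi .$$
This function is continuous and grows at most polynomially.

For $x_0<1$, the decay of $G$ shows that $\int_0^{x_0}e^{y(x_0-x)}m(x)\,dx$ stays bounded as $y\to\infty$. A continuous function with this property vanishes on $[0,x_0]$, by the theorem on bounded moments (Yosida, 1980, Section VI.5). As a function of $x^2$, $m$ is a Riemann–Liouville integral, so $\mathcal Hq=0$ almost everywhere on $(0,1)$. Therefore
$$\int_0^\infty G(y)y^{\nu-1}dy=d_\nu\int_1^\infty\mathcal Hq(\xi)\,\frac{d\xi}\xi,$$
and the Cauchy–Schwarz inequality proves part 1.

For $0<h<\nu$, the same mixture argument applied to $s^{-h}$ gives
$$\int\mathcal H\chi(s)s^{\nu-1-h}ds=\frac{2^{b-h}\Gamma(b-h/2)}{\Gamma(h/2)}\int\chi(\xi)\xi^{h-1}d\xi .$$
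Differentiating at $h=0$ proves part 2, since $c_\nu2^{b-1}\Gamma(b)=d_\nu$. ∎

**Proof of Lemma 3.** Write $L=L_n$, $T=T_n$ and $A=A(L)$.

*Step 1: the score is a signed scale mixture.* A $\chi^2_{\nu-h}$ variable is the product of independent $\chi^2_\nu$ and $\mathrm{Beta}(\frac{\nu-h}2,\frac h2)$ variables. Hence
$$f_{\nu-h,\sigma}=\int_1^\infty f_{\nu,\sigma x}\,\Pi_h(dx),\qquad\Pi_h(dx)=\frac{2x^{h-\nu-1}(1-x^{-2})^{h/2-1}}{\mathrm B(\frac{\nu-h}2,\frac h2)}\,dx. \tag{5}$$
Subtract $f_{\nu,\sigma}$, divide by $h$ and let $h\downarrow0$. By dominated convergence,
$$f\dot\ell=-\int_1^\infty(f_{\nu,\sigma_0x}-f)\,\Pi(dx),\qquad\Pi(dx)=\frac{x^{-\nu-1}}{1-x^{-2}}\,dx. \tag{6}$$
After division by $f$ the integral converges absolutely in $L^2(f)$. Indeed, $\|f_{\nu,\sigma_0x}/f-1\|_f$ is $O(x-1)$ near one and $O(x^b)$ at infinity.

*Step 2: duality.* Fix $\theta>0$. Let $\mathcal C_n$ be the convex set of functions $\int(f_{\nu,\sigma}/f-1)\,dH$, with $H$ finitely supported and $v_n\int w_n\,d|H|\le\theta$. It suffices to show that, for large $n$, the set $\dot\ell+\mathcal C_n$ is at distance at most
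$$D_n:=(1+\theta)(\tau\kappa_\nu)^{1/2}T^{-b}$$
from zero. Subtracting the total mass of $H$ at $\sigma_0$ multiplies $\int w_n\,d|H|$ by at most a constant, because $w_n(\sigma_0)\le C\inf w_n$. We can then let $\theta\to0$ slowly.

Suppose the distance exceeds $D_n$ along a subsequence. Let $\varphi$ be the unit vector in the direction of the element of minimal norm in the closure of $\dot\ell+\mathcal C_n$. It is centred, and $\langle\varphi,\dot\ell+c\rangle_f\ge D_n$ for all $c\in\mathcal C_n$. Put
$$\varphi_n=D_n\varphi/\langle\varphi,\dot\ell\rangle_f,\qquad\beta_n(\sigma)=\int\varphi_nf_{\nu,\sigma}.$$
Taking for $H$ point masses of either sign, we obtain
$$\|\varphi_n\|_f\le1,\quad\langle\varphi_n,\dot\ell\rangle_f=D_n,\quad\beta_n(\sigma_0)=0,\quad|\beta_n|\le D_nv_nw_n/\theta\le Cn^{-1/2}w_n. \tag{7}$$

*Step 3: propagation of smallness.* The function $\beta_n$ extends analytically to $\operatorname{Re}z>0$, where $|z^2+r^2|\ge(|z|^2+r^2)\cos(\arg z)$. Put $G_n(y)=T^{-b}\beta_n(T/y)$. By (4),
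$$|G_n(y)|\le C\,(|y|/\operatorname{Re}y)^\gamma\,(|y|^{-b}+|y|^a),\qquad\operatorname{Re}y>0. \tag{8}$$
For real $y\ge1$ and $\sigma=T/y$ we have $w_n(\sigma)\le Cy^\gamma w(\sigma)$. To see this, use $T^b\sigma^b=y^b\sigma^\nu$ if $\sigma\ge1$, and $T^b\sigma^{-a}\le y^\gamma$ if $\sigma<1$. Thus (7) gives $|G_n(y)|\le Cy^\gamma e^{W(T/y)-L}$.

It follows that $G_n(1+z)/(1+z)^{2\gamma}$ is bounded by $C$ on $\operatorname{Re}z\ge0$. By Lemma 1(2) and the monotonicity of $W$, it is bounded by $Ce^{-U(z)}$ on $[Y,\infty)$. Its log-modulus plus $U$ is subharmonic and bounded above on the slit half-plane. By the extended maximum principle, the bound $Ce^{-U(z)}$ holds everywhere. Since $U(y-1)\ge y-1$ for $1\le y\le Y$,
$$|G_n(y)|\le Cy^{2\gamma}e^{-y},\qquad1\le y\le Y. \tag{9}$$

*Step 4: scales below $A$ are negligible.* By (6) and (7), $D_n=-\int\beta_n(\sigma_0x)\Pi(dx)$. Fix $\sigma_1\in(\sigma_0,A_\infty)$, so that $A>\sigma_1$ for large $n$. We split $T^b\int_{\sigma_0x\le A}|\beta_n(\sigma_0x)|\Pi(dx)$ into three parts.

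- On $x\le1+T^{-\nu}$, the bound $|\beta_n(\sigma_0x)|\le C(x-1)$ gives $O(T^{-b})$.
- Elsewhere we use (7). The term $w_n-w$, and the term $w$ on $\sigma_0x\le\sigma_1$, give $O(T^\nu n^{-1/2}\log T)$.
- On $[\sigma_1,A]$, convexity and the growth of $W$ give $w(\sigma)\le Cw(A)(\sigma/A)^{\nu+1}$. The remaining part is therefore at most
$$CT^bn^{-1/2}w(A)A^{-\nu}=CY^\nu e^{-U(Y)}\le CY^\nu e^{-Y}.$$

All three parts tend to zero. Substituting $y=T/(\sigma_0x)$ in the rest of the integral gives
$$T^bD_n=-\tau\int_0^YG_n(y)\,\frac{y^{\nu-1}\,dy}{1-\sigma_0^2y^2/T^2}+o(1). \tag{10}$$
The denominator is at least $1-\sigma_0^2/\sigma_1^2$.

*Step 5: passage to the limit.* Let $q_n(s)=T^{-b}\varphi_n(T/s)(1+\sigma_0^2s^2/T^2)^{-\gamma/2}$. Then $c_\nu\tau\|q_n\|_\nu^2=\|\varphi_n\|_f^2\le1$. Along a further subsequence, $q_n$ converges weakly to some $q$ with $c_\nu\tau\|q\|_\nu^2\le1$.

For fixed $y$, the function $(1+\sigma_0^2s^2/T^2)^{\gamma/2}(y^2+s^2)^{-\gamma}$ converges in norm to $(y^2+s^2)^{-\gamma}$. Hence $G_n(y)\to G(y)=\int qp_{\nu,y}$. By (9), $G$ satisfies the hypothesis of Lemma 2(1). By (8) and (9), dominated convergence applies in (10). We conclude that
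$$(1+\theta)(\tau\kappa_\nu)^{1/2}\le\tau d_\nu\nu^{-1/2}(c_\nu\tau)^{-1/2}=(\tau\kappa_\nu)^{1/2},$$
a contradiction. ∎

**Proof of Lemma 4.** *The function $F$.* We have $\frac2\pi(-ix)^{\tilde b}K_{\tilde b-1}(-ix)=x^{\tilde b}H^{(1)}_{\tilde b-1}(x)$ and $F(\bar z)=\overline{F(z)}$. So $s^{1-\tilde\nu}\operatorname{Re}F(is)$ is the Hankel transform of $\chi_{\tilde\nu}$ with parameter $\tilde\nu$.

Near zero, $F(z)=O(|z|^{c-1})$ for some $c>0$. Integrating by parts repeatedly with $(x^\alpha K_\alpha)'=-x^\alpha K_{\alpha-1}$, and using $K_\alpha(x)=O(|x|^{-1/2}e^{-\operatorname{Re}x})$, gives for every $N$
$$|F(z)|\le C_N|z|^{-N}\exp(-e^\epsilon\operatorname{Re}z),\qquad|z|\ge1,\ \operatorname{Re}z\ge0 .$$
Both bounds also hold for $(z\partial_z)^jF$, since $z\partial_z$ only replaces $\chi$ by $-(\xi\chi)'$. They are locally uniform in $\tilde\nu$.

*Part 1.* We have $\eta\le\sum_j2/t_j\le\eta+2/t_0$ and $t_0\to\infty$. Hence $B(z)e^{\eta z}$, $P$ and $M$ tend to one locally uniformly on $\mathbb C$. By the choice of $P$, $M-1=O(|z|^{\lceil\tilde\nu\rceil+1})$ on $|z|\le2$, uniformly in large $n$. Finally $B(is)=\exp(-2i\sum_j\arctan(s/t_j))$ has uniformly bounded derivatives of order at most two. With the bounds on $F$, this proves part 1.

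*The Blaschke product.* The density of $\bar\lambda$ is at most $D=e^\epsilon/(2\epsilon)$. The function $t\mapsto g(z,t)$ increases up to $t=|z|$ and then decreases. Consider the intervals $[t_j,t_{j+1})$ that do not contain $|z|$. On each, $\int g\,d\bar\lambda$ is at most the value of $g$ at the endpoint nearer to $|z|$, and these endpoints are distinct.

On the remaining interval, if there is one, the integral is at most $\log(1+2|z|)+2D$, because $g(z,t)\le\log(1+2|z|)+\log_+(1/|t-\operatorname{Re}z|)$. Thus $|B(z)|\le C(1+|z|)e^{-V(z)}$, and for every $N$
$$|M(z)F(z)|\le C_N|z|^{-N}e^{-V(z)},\qquad|z|\ge1,\ \operatorname{Re}z\ge0. \tag{11}$$
On the positive axis, $V'(x)=\{U(e^\epsilon x)-U(x)\}/(\epsilon x)$ lies in $[0,C]$. Off the axis,
$$V(x+iv)\ge V(x)-\frac D2\int_{\mathbb R}\log(1+v^2/t^2)\,dt=V(x)-\pi D|v| .$$
Therefore, for $y\ge2$, we have $V\ge U(y)-C$ on the half-strip $\{\operatorname{Re}z\ge y-1,\ |\operatorname{Im}z|\le1\}$.

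*Part 2.* The integral in question equals
$$\mathcal B_n(y)=\frac{c_{\nu_n}y^k}{2i}\int_{-i\infty}^{i\infty}\frac{M(z)F(z)}{(y^2-z^2)^{(\nu_n+k)/2}}\,dz .$$
The integrand is analytic in the right half-plane off $[y,\infty)$. For $y\ge2$, move the contour to the boundary of the half-strip, where $|y^2-z^2|\ge1$. This is justified by (11) and the bound on $F$ near zero. We obtain, for every $N$,
$$|\mathcal B_n(y)|\le C_Ny^{-N}e^{-U(y)}\le C_Ny^{-N}e^{-L}w(T/y),\qquad y\ge2. \tag{12}$$

Now fix $K\ge2$ and let $y\le K$. Part 1 gives $|\mathcal B_n(y)|\le Cy^{-\nu/8}$. We may assume $w(T/y)<\infty$. Lemma 1(2) gives $L\le W(T/2K)+\pi K$. Hence, for any fixed $p$ and large $n$,
$$e^{-L}w(T/y)\ge e^{-\pi K}(2K/y)^p .$$
As $p$ is arbitrary, $|\mathcal B_n(y)|e^L/w(T/y)\to0$ uniformly on $y\le K$. On $y\ge K$ this ratio is at most $C/K$ by (12). Let $K\to\infty$. ∎

**Proof of Theorems 2 and 3.** First let $\tilde\nu$ be deterministic with $|\tilde\nu-\nu_n|\le\delta_n/2$. Put $S_t=T/R_t$, $m=nT^{-\nu_n}$, $\chi=\chi_\nu$ and $\omega(s)=\min(s^{-\nu/8},s^{-\nu-1})$. Choose $0<q<\min(1,\nu/2)$ such that $n^{-1}\sum_tE\sigma_t^{\nu_n+q}$ is bounded.

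*Step 1: a law of large numbers.* Suppose $h_n\to h$ pointwise and $|h_n|\le C\omega^j$ for some $j\in\{1,2,4\}$. Then
$$\frac1m\sum_tE[h_n(S_t)\mid\mathcal F_{t-1}]\xrightarrow{P}c_\nu\tau\int h(s)s^{\nu-1}ds, \tag{13}$$
and the left side is bounded in $L^1$. Indeed, it equals
$$c_{\nu_n}\int h_n(s)s^{\nu_n-1}\,\frac1n\sum_tE\Big[\sigma_t^{\nu_n}\big(1+\sigma_t^2s^2/T^2\big)^{-(\nu_n+k)/2}\,\Big|\,\mathcal F_{t-1}\Big]\,ds .$$
The inner average differs from $\tau_n$ by at most $C\min\{1,(s/T)^q\}$ in $L^1$, so dominated convergence applies. For $j\le2$, the average $m^{-1}\sum_th_n(S_t)$ has the same limit, since its martingale part has variance $O(1/m)$.

*Step 2: known location.* Let $\xi_t=\psi_n(S_t)S_t^{\tilde\nu-\nu_n}$. By Lemma 4(2) and Assumption A,
$$\sum_tE\big|E[\xi_t\mid\mathcal F_{t-1}]\big|=o(ne^{-L})=o(\sqrt m), \tag{14}$$
because $T^{\tilde\nu-\nu_n}\to1$. Also $|\mathcal B_n(y)|\le C\min(y^{-\nu_n},y^{-\nu/8})$, so $\mathcal B_n^2(y)\le Cy^{-\nu_n-q}$. Hence $\sum_t(E[\xi_t\mid\mathcal F_{t-1}])^2=o_P(m)$.

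Now (13) gives convergence of the conditional variances and Lyapunov's condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and Step 1 yield
$$m^{-1/2}\Psi_n(\nu_n)\xrightarrow{\mathcal L}\mathcal N(0,c_\nu\tau\|\chi\|_\nu^2),\qquad m^{-1}\sum_t\psi_n^2(S_t)\xrightarrow{P}c_\nu\tau\|\chi\|_\nu^2. \tag{15}$$
On $|\nu'-\tilde\nu|\le\delta_n$ we have $|\Psi_n''(\nu')|\le C\sum_t\omega(S_t)=O_P(m)$. By Step 1 and Lemma 2(2), uniformly on that interval,
$$m^{-1}\Psi_n'(\nu')\xrightarrow{P}\tau d_\nu\int\chi(\xi)\xi^{-1}d\xi>0. \tag{16}$$

*Step 3: estimated location.* Consider the function $x\mapsto\psi_n(1/\|x\|)\|x\|^{\nu'-\tilde\nu}$, its derivative in $\nu'$, and $\psi_n^2(1/\|x\|)$. By Lemma 4(1), their first and second derivatives in $x$ are bounded by $C\min(1,\|x\|^{\nu+1})$. Moreover $\sum_t\min\{1,((R_t+1)/T)^{\nu+1}\}=O_P(m)$. So (16) and the second statement in (15) remain true with $\hat\mu$ in place of $\mu$.

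The gradient of a radial function is odd. Its sum over the points $(X_t-\mu)/T$ is therefore a martingale, with variance $O(m)$. By Taylor's formula, $\Psi_n(\nu_n)$ changes by
$$O_P\big(\|\hat\mu-\mu\|\sqrt m/T+\|\hat\mu-\mu\|^2m/T^2\big)=o_P(\sqrt m).$$

*Step 4: conclusion.* We have $mv_n^2\to1/(\tau\kappa_\nu)$, $m^{-1/2}=o(\delta_n)$ and
$$e_\nu(\zeta)=\nu\Big(\int\chi(\xi)\xi^{-1}d\xi\Big)^2\Big/\|\chi\|_\nu^2 .$$
The mean value theorem with (15) and (16) now proves Theorem 2, and Theorem 3 for deterministic $\tilde\nu$.

It remains to treat the preliminary estimator. The calculation in Step 1 gives, for deterministic $x\to\infty$,
$$\#\{t:R_t>x\}=\nu_n^{-1}c_{\nu_n}nx^{-\nu_n}\{\tau_n+O_P(x^{-q})\}+O_P(\sqrt n).$$
With probability tending to one, $\hat N(x)$ lies between the counts at $x+1$ and $x-1$. The preliminary estimator thus has error $O_P(x_n^{-q})=o_P(\delta_n)$. After rounding, it is with probability tending to one among the at most three grid points within $\delta_n/2$ of $\nu_n$.

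For any two such deterministic choices, the ratio of the values of $T$ tends to one and the functions $\psi_n$ have the same limit. By (13) applied to the squared difference of the summands, and by (14), the two values of $\Psi_n(\nu_n)$ differ by $o_P(\sqrt m)$. The resulting estimators therefore differ by $o_P(v_n)$, which completes the proof. ∎

**Proof of Theorem 4.** With $M\equiv1$, Lemma 4(1) still holds. The contour argument gives $|\mathcal B_n(y)|\le Cy^{-p}$ for $y\ge2$, and the bound $Cy^{-\nu/8}$ extends this to all $y>0$. So (14) becomes $O(nT^{-p})=O(\sqrt m)$. The other estimates in the preceding proof use only a moment of order $\nu_n+q\le p$. For each possible value of $\tilde\nu$ they give $\hat\nu_n-\nu_n=O_P(m^{-1/2})$, which is the stated rate.

For the lower bound, let $T=n^{1/(2p-\nu)}$ and $h=T^{\nu-p}$. We compare two models:

- tail weight $\nu-h$ and $\Lambda_t=I_k$;
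- tail weight $\nu$ and $\Lambda_t=\sigma_t^2I_k$, where the $\sigma_t$ are i.i.d. $\Pi_h$, with values above $T$ replaced by one.

The density of $\Pi_h$ is at most $Chx^{h-\nu-1}$ on $[2,\infty)$ and at most $Ch/(x-1)$ on $(1,2)$. Also $T^h\to1$. Hence $E\sigma_t^p\le C$ and $E|\sigma_t^\nu-1|=O(h\log T)$, so both models satisfy the assumption with $\tau=1$.

By (5), their radial densities differ by $\int_T^\infty(f_{\nu,x}-f_{\nu,1})\Pi_h(dx)$. Since $f_{\nu-h,1}\ge f_{\nu,1}/2$ for large $n$, (4) bounds the $\chi^2$ divergence of the second from the first by $Ch^2T^{-\nu}=C/n$. The second sequence of sample laws is thus contiguous to the first. No estimator can then have error $o_P(h)$ under both. ∎
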